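# The Price of Distribution Shift in Policy Optimization for Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum learning is believed to help reinforcement learning (RL) by producing a sampling policy whose distribution shift from a good policy is small. In large stochastic environments, existing guarantees exploit small shift only through function approximation, and their approximation error need not vanish. We study what small shift buys by itself.

The environment is arbitrary, for example any latent Markov decision process (LMDP) with horizon $H$, and the learner can restart a simulator from visited histories. Let $\kappa$ bound the likelihood ratio between the trajectories of a target policy and those of the sampler. For fixed accuracy, two actions and $H\ge\ln^2\kappa$, we show that natural policy gradient (NPG) with a regularization curriculum matches the target at cost $H^{O(\log\kappa)}$. We also show that *every* algorithm needs cost $H^{\Omega(\log\kappa/\log\log\kappa)}$. Stochastic environments therefore have no polynomial analogue of best-of-$N$ sampling.

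For deterministic targets the answer changes: we give an algorithm whose cost is polynomial in $\kappa$, $H$, the number of actions and the inverse accuracy. Neither upper bound depends on the number of states or latent contexts.

## 1 Introduction

An online combinatorial optimization (CO) problem asks for irrevocable decisions on a random input sequence. Zhou et al. (2023) model such problems as LMDPs and explain curriculum learning as follows: training on an easy task yields a sampler with small distribution shift, and small shift makes policy optimization fast.

Their analysis leaves the second claim incomplete. It treats history-independent policies, and it contains a transfer error $\epsilon_{\rm bias}$ that more data does not remove. It also has no accompanying lower bound. We ask the underlying question:

*Does a sampler with small distribution shift, with no other assumption, make policy optimization efficient?*

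In a deterministic environment it does. One draws about $\kappa$ trajectories and replays the best. Online problems break this argument, because the best trajectory may owe its reward to lucky inputs that will not recur.

**Main contributions.** Let $A$ be the number of actions and $\epsilon$ the accuracy.

- **Horizon-free policy optimization (Theorem 1).** After $T$ updates, NPG with a regularization curriculum is within $(4\ln\kappa+1)/T$ of every covered history-dependent policy. There is no transfer error. Nested rollouts implement the policy at cost $(AHT)^{O(T)}$.
- **A nearly matching lower bound (Theorem 2).** Every algorithm needs $H^{\Omega(\log\kappa/\log\log\kappa)}$ queries at accuracy $1/3$. This holds with binary decisions and independent uniform input bits. It determines the exponent up to a factor $\log\log\kappa$.
- **Polynomial cost for deterministic targets (Theorem 3).** In every environment, covered deterministic policies can be matched at cost $(\kappa AH/\epsilon)^{O(1)}$, with a universal exponent.

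## 2 Related Works

**Curriculum learning and coverage.** Our starting point is Zhou et al. (2023), who build on the NPG analysis of Agarwal et al. (2021). Rajaraman et al. (2026) show that a curriculum can expand coverage in compositional reasoning tasks. Li (2026) studies learning within a given policy class from a covering reset distribution. We assume no policy class.

**Search guided by a sampler.** Levin tree search (Orseau et al., 2018) and best-of-$N$ sampling (Huang et al., 2025) have costs governed by the sampler's probability of producing a good solution. These guarantees concern deterministic transitions or a single decision.

**Planning in large stochastic environments.** Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in $H$. The multilevel method of Beck et al. (2023) is polynomial in $1/\epsilon$, with an exponent depending on the discount factor. Chen and Goldberg (2026) treat optimal stopping, where a sampler with $\kappa\le H+1$ always exists. Their exponent grows with $1/\epsilon$. Cetin et al. (2025) evaluate gradient iterates recursively for online packing, and we use the same on-the-fly principle.

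**Regularized NPG.** Our update is soft policy iteration, which is regularized NPG with its largest step size. Cen et al. (2022) prove its local quadratic convergence with horizon-dependent constants. Sethi et al. (2024) study annealing. Our horizon-free estimate is a discrete relative of the martingale estimates used for quadratic backward stochastic differential equations (Tevzadze, 2008).

## 3 Motivating Online CO Problems

Zhou et al. consider three problems. In the Best Choice Problem, one tries to accept the largest of a sequence of numbers. In the decision versions of Online Knapsack and AdWords, one accepts or allocates items under budgets and tries to reach a target value.

Each has a single reward in $[0,1]$. With correlated inputs, an optimal decision can depend on the entire history. We allow any input distribution and any bounded objective.

## 4 Problem Setup

### 4.1 Latent Markov Decision Process

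An LMDP draws a hidden MDP at the start of each episode. We take the *state* $s$ to be the observed history. Action $a$ produces a state $s'$ from the conditional law given $(s,a)$. After $H$ steps a reward $r\in[0,1]$ is observed.

We use only this description, so the results also cover general MDPs and partially observed ones. We assume $A\ge2$ and a fixed initial state, adding a dummy step if necessary. The expected reward of a policy $\pi$ is $V^\pi$.

### 4.2 Algorithm components

The algorithm can evaluate the probabilities of a *sampler* $\mu(\cdot|s)$, such as the output of a warm-up phase. It also has a *simulator*: given any previously seen state and an action, this returns an independent next state. For independent inputs, simulation just means drawing another input.

The algorithm plays one real episode and may simulate before each decision. Its *cost* is the total number of simulator calls, evaluations of $\mu$ and real arithmetic operations.

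**Definition 1 (Distribution shift).** For a target policy $\pi$, put
$$\Lambda=\prod_{t=0}^{H-1}\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \Phi(\pi)=\mathbb E^\pi[\ln\Lambda].$$
We call $\pi$ *$\kappa$-covered* if $\Lambda\le\kappa$ almost surely under $\pi$. In that case $\Phi(\pi)\le\ln\kappa$.

**Remark 1.**

① $\Phi(\pi)$ is the Lyapunov potential of Zhou et al., for comparator $\pi$ and initialization $\mu$.

② For every feature map, their relative condition number with fixed sampler $\mu$ is at most $A\kappa$. Our lower bound therefore applies to their parameter too. Their parameter can be much smaller than ours.

③ Our simulator is stronger than their episodic access. Some such access is necessary for our upper bounds. Otherwise the correct action could be an arbitrary function of an input that never repeats, even with $\kappa=2$.

## 5 Learning Procedure

**NPG with a regularization curriculum.** Task $k$ has objective $\beta_kr-\sum_t{\rm KL}(p_t\|\mu(\cdot|s_t))$, where $\beta_k=k/4$ and $p_t$ is the action distribution used at step $t$. The sampler solves task $0$. We make one update per task and evaluate policies only at states where they are needed.

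> **Algorithm 1: one decision of $\pi_k$ at state $s$, for $k\le T$.**
> 1. If $k=0$, set $p=\mu(\cdot|s)$ and go to line 5.
> 2. For each action $a$, run $N=8000AH^2(T+1)^2$ independent rollouts that play $a$ and then follow $\pi_{k-1}$.
> 3. Average $\beta_kr-\sum_t{\rm KL}(p_t\|\mu(\cdot|s_t))$ over these rollouts, summing over the steps after $a$. Clip the average to $[-\frac12,\beta_k]$ to get $\widehat Q(a)$.
> 4. Set $p(a)\propto\mu(a|s)e^{\widehat Q(a)}$.
> 5. Return $p$ and an action drawn from it.

**A curriculum of shorter tasks.** For deterministic targets, we charge each departure from the sampler's most likely action against a budget of $O(\log\kappa)$. Unlikely departures are numerous but leave small budgets, so they are cheap to evaluate. Likely departures are expensive to evaluate but few. The next algorithm exploits this tradeoff. Appendix C specifies its steps.

> **Algorithm 2: Value$(x,\gamma)$, in outline.**
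> 1. Form the task of choosing the next departure from node $x$.
> 2. Repeat until the task has constant length:
>    - *Lift* its payoffs, using recursive calls with coarser accuracy or smaller budget.
>    - *Flatten* it, replacing payoff increments by their conditional means.
>    - *Thin* it, keeping few decision times.
> 3. Solve the remaining task by sparse sampling.

## 6 Performance Analysis

### 6.1 Arbitrary targets

The proofs of the next two theorems are in Appendices A and B.

**Theorem 1.** In every environment, for every sampler and $T\ge1$, Algorithm 1 satisfies
$$V^\pi-V^{\pi_T}\le\frac{4\Phi(\pi)+1}{T}\qquad\text{for all policies }\pi.$$
An episode of $\pi_T$ costs $(AHT)^{O(T)}$.

**Theorem 2.** There are constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $H\ge\ln^2\kappa$. Consider online problems with $H$ binary decisions, independent uniform input bits, the uniform sampler and an unknown objective with values in $\{0,1\}$. For every algorithm that evaluates the objective at most
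$$H^{c\ln\kappa/\ln\ln\kappa}$$
times, there is an instance on which a $\kappa$-covered policy has value $1$ and the algorithm has value at most $0.65$.

**Remark 2.**

① A simulator call reveals at most one value of the objective. So for $A=2$, fixed $\epsilon\le1/3$ and $H\ge\ln^2\kappa$, the optimal cost lies between $H^{\Omega(\log\kappa/\log\log\kappa)}$ and $H^{O(\log\kappa)}$. We do not close this gap.

② In terms of a bound $\Phi\ge1$ on the potential, the dependence on accuracy is also nearly tight. Let $\epsilon\le1/3$, let $x=\Phi/\epsilon$ be large, and let $H\ge x^2$. With probability $3\epsilon$, enter the instance of Theorem 2 with $\ln\kappa=x/3$, and otherwise give reward zero. The target then has potential at most $\Phi$. Hence the optimal cost lies between $H^{\Omega(x/\log x)}$ and $H^{O(x)}$.

③ No algorithm has a guarantee that is polynomial in $\kappa$ and $H$ and is free of both structural assumptions and terms such as $\epsilon_{\rm bias}$.

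### 6.2 Deterministic targets

The target in Theorem 2 spreads a small bias over many random decisions. A deterministic target cannot do this. The proof of the next theorem is in Appendix C.

**Theorem 3.** There is an algorithm that, given $\kappa\ge1$ and $\epsilon\in(0,1)$, has cost $(\kappa AH/\epsilon)^{O(1)}$ in every environment. Its expected reward is at least
$$V^\pi-\mathbb P^\pi(\Lambda>\kappa)-\epsilon\qquad\text{for all deterministic policies }\pi.$$

**Remark 3.**

① Cost $\Omega(\kappa)$ is necessary, since one reward can be hidden among $\kappa$ equally likely action sequences. The exponent in our upper bound is extremely large, so the theorem classifies the problem but does not give a practical method.

② Suppose a curriculum outputs a deterministic policy that disagrees with a deterministic optimal policy at most $k$ times along each optimal trajectory, where $1\le k\le H/2$. Mixing in a uniform action with probability $k/H$ gives $\kappa\le(4AH/k)^k$. The policy can then be repaired at cost $(AH/k)^{O(k)}(AH/\epsilon)^{O(1)}$. This applies to all the problems of Section 3, under arbitrary correlations.

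③ A deterministic optimal policy always exists, but its shift can be far larger than that of a randomized one. In Theorem 2, every deterministic policy has $\Lambda=2^H$.

## 7 Conclusion

Given a simulator, small distribution shift removes the dependence on the state space without any function approximation. The price is polynomial when the sampler covers a good deterministic policy. For general targets at fixed accuracy it is quasi-polynomial, and NPG with a regularization curriculum attains nearly the best possible exponent. The remaining $\log\log\kappa$ factor and a practical version of Theorem 3 are left open.

## A Proof of Theorem 1

We allow a policy to choose its action distribution $p$ using fresh randomness at each state. Define
$$J^\pi_\beta(s)=\mathbb E^\pi_s\Big[\beta r-\sum_t{\rm KL}(p_t\|\mu(\cdot|s_t))\Big],\qquad U_\beta=\max_\pi J_\beta^\pi.$$
For a function $F$ of states, write $F(s,a)=\mathbb E[F(s')\mid s,a]$.

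The Gibbs variational principle gives $U_\beta(s)=\ln\sum_a\mu(a|s)e^{U_\beta(s,a)}\in[0,\beta]$, with maximizer $p^\star\propto\mu e^{U_\beta(s,\cdot)}$. It also gives
$$U_\beta(s)=\mathbb E_pU_\beta(s,a)-{\rm KL}(p\|\mu)+{\rm KL}(p\|p^\star).$$
Summing along a trajectory yields
$$U_\beta(s)-J^\pi_\beta(s)=\mathbb E_s^\pi\sum_t{\rm KL}(p_t\|p_t^\star).\tag{1}$$

We prove by induction that
$$U_{\beta_k}-J^{\pi_k}_{\beta_k}\le\tfrac14\quad\text{at every state.}\tag{2}$$
Both terms vanish for $k=0$. Assume (2) for $k$, and put
$$\beta=\beta_{k+1},\qquad J=J^{\pi_k}_\beta,\qquad u=U_\beta-J,\qquad w=(\tfrac12-u)^2.$$
Raising $\beta_k$ by $\frac14$ raises $U$ by at most $\frac14$ and does not lower $J$. Thus $0\le u\le\frac12$ and $0\le w\le\frac14$.

**The exact update.** Fix $s$. Let $p'\propto\mu e^{J(s,\cdot)}$ and $\bar u=\mathbb E_{p'}u(s,a)$. Then $p^\star\propto p'e^{u(s,\cdot)}$. Since $e^y\le1+y+0.6y^2$ for $|y|\le\frac12$,
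$${\rm KL}(p'\|p^\star)=\ln\mathbb E_{p'}e^{u(s,a)-\bar u}\le0.6\,{\rm Var}_{p'}\,u(s,a).$$

The Gibbs principle gives $J(s)\le\ln\sum_a\mu(a|s)e^{J(s,a)}$. Hence $u(s)\ge\ln\mathbb E_{p'}e^{u(s,a)}\ge\bar u$. By Jensen's inequality,
$$\mathbb E_{p'}w(s,a)\ge(\tfrac12-\bar u)^2+{\rm Var}_{p'}\,u(s,a)\ge w(s)+{\rm Var}_{p'}\,u(s,a).$$
Therefore
$${\rm KL}(p'\|p^\star)\le0.6\big(\mathbb E_{p'}w(s,a)-w(s)\big).\tag{3}$$
The right side telescopes along a trajectory, which is why the horizon disappears.

**The sampled update.** Let $\zeta=\max_a|\widehat Q(a)-J(s,a)|$. The distribution $p$ used by $\pi_{k+1}$ satisfies ${\rm KL}(p\|p')\le2\zeta$ and $\|p-p'\|_1\le2\zeta$. Also $|\ln(p'/p^\star)|\le\frac12$. Writing ${\rm KL}(p\|p^\star)={\rm KL}(p\|p')+\mathbb E_p\ln(p'/p^\star)$ and using (3) gives
$${\rm KL}(p\|p^\star)\le0.6\big(\mathbb E_pw(s,a)-w(s)\big)+4\zeta.\tag{4}$$

To bound $\zeta$, let $c_t$ be the KL charges in a rollout of $\pi_k$. Clipping ensures $c_t\le\beta+1$. By (2), the expected total charge from any state is at most $\beta_k+\frac14\le\beta+1$. Thus
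$$\mathbb E\Big(\sum_tc_t\Big)^2\le2\,\mathbb E\sum_tc_t\sum_{t'\ge t}c_{t'}\le4(\beta+1)^2.$$

A rollout return therefore has second moment at most $5(\beta+1)^2$. Its mean is $J(s,a)\in[-\frac12,\beta]$, so clipping cannot increase the error. It follows that
$$\mathbb E\zeta\le(\beta+1)\sqrt{5A/N}\le\frac1{40H}.$$
Substituting (4) into (1) gives $U_\beta-J_\beta^{\pi_{k+1}}\le0.6\cdot\frac14+\frac1{10}=\frac14$. This proves (2).

**Conclusion.** For any $\pi$, at the initial state,
$$\beta_TV^{\pi_T}\ge J_{\beta_T}^{\pi_T}\ge U_{\beta_T}-\tfrac14\ge\beta_TV^\pi-\Phi(\pi)-\tfrac14.$$
Divide by $\beta_T=T/4$. A decision of $\pi_k$ uses at most $ANH$ decisions of $\pi_{k-1}$, which gives the cost. ∎

## B Proof of Theorem 2

We nest $k$ gadgets. Each hides a random walk driven either by the decisions or by the inputs. Finding out which requires solving many gadgets at the next level.

### B.1 The instance

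Let $k$ be the largest integer with $2\cdot11^{dk}\le\kappa$, where $d=\lceil32\ln(10k)\rceil$. Then $k=\Theta(\ln\kappa/\ln\ln\kappa)$ and $dk\le\sqrt H/2$. Put $n=\lfloor H^{1/4}\rfloor$, so that $1+kdn^2\le H$. The objective ignores any extra rounds.

In each round the algorithm chooses $a\in\{\pm1\}$ and then sees a uniform input $y\in\{\pm1\}$.

A *gadget* lasts $dn^2$ rounds and has a type $b\in\{0,1\}$. Each history $u$ inside it carries an independent uniform hidden sign $\sigma(u)$. A round $(a,y)$ played from $u$ has increment
$$\sigma(u)\,a\ \text{ if }b=1,\qquad \sigma(u)\,y\ \text{ if }b=0.$$

For a complete path $v$ through the gadget, let $S(v)$ be the sum of its increments. Let $\theta(v)$ be an independent hidden uniform variable in $(0,1)$. The *child* at $v$ has type
$$\mathbf 1\{\theta(v)<g(S(v))\},\qquad g(S)=\min\Big\{1,\Big(\frac{4S}{dn}-1\Big)^+\Big\}.$$

A problem of height $0$ pays its type. A problem of height $i$ is a gadget whose children are problems of height $i-1$, independent given their types. The full instance has a hidden uniform bit $b$. Its two first decisions lead to problems of height $k$ with types $b$ and $1-b$.

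**Lemma 4.** For all values of the hidden variables, some $\kappa$-covered policy has value $1$. Every policy has value at most $1/10$ in the height-$k$ problem of type $0$.

*Proof.* A sum of $n^2$ uniform signs has second moment $n^2$ and fourth moment at most $3n^4$. By the Paley–Zygmund inequality and symmetry, it is at least $n/2$ with probability at least $3/32>1/11$. Hence at least an $11^{-d}$ fraction of the sign sequences of length $dn^2$ have sum at least $dn/2$.

The target first enters the problem of type $1$. In each gadget it draws one of these sequences uniformly and chooses its actions to produce those increments. Then $g=1$, so the child again has type $1$. The likelihood ratio is at most $11^d$ per gadget and $2$ for the first decision.

In a gadget of type $0$, the increments are independent uniform signs under every policy. A child of type $1$ requires $S>dn/4$. By Hoeffding's inequality this has probability at most $e^{-d/32}\le1/(10k)$. Take a union bound over the $k$ levels. ∎

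### B.2 Answering queries without reading the type

A query asks for the reward of a complete path. The idea of reading a hidden bit only when its two possible values give conflicting answers comes from conflict complexity (Gavinsky et al., 2019).

**Lemma 5.** Let $\rho=2/\sqrt n$. For each $i$ there is a randomized program, with access to a bit $b$, that answers adaptive queries with exactly the law of a random problem of height $i$ and type $b$. Against every randomized querier,
$$\mathbb P(\text{the program reads }b)\le\rho^i\,\mathbb E Q.$$
Here $Q$ counts the queries up to and including the first that causes a read, or all queries if none does.

*Proof.* For $i=0$, read $b$ at the first query. For $i\ge1$, run an independent height-$(i-1)$ program for each child, and forward each query to the appropriate child. When a child first reads its type, supply it using the following generator.

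*The generator.* It maintains signs $\sigma^0,\sigma^1$ for both values of $b$. On a request for child $v$, it follows the path $v$. Whenever this path leaves a previously unused history $u$ by the round $(a,y)$, it draws a fresh uniform sign $\xi$ and sets
$$\sigma^1(u)=\xi a,\qquad\sigma^0(u)=\xi y.$$
It then draws one fresh $\theta(v)$ and computes the child's type under both values of $b$. If they agree, it returns the common type. Otherwise it reads $b$ and returns the corresponding type.

*Correctness.* For fixed $b$, each $\sigma^b(u)$ and each $\theta(v)$ is uniform and independent of the past when first used. The returned types thus have the same law as if these variables were drawn in advance. Given types drawn in advance, the children answer correctly by induction.

*Probability of a read.* Stop the experiment when $b$ is first read. Let $R$ be the number of requested child types. Until a given child reads its type, the rest of the system acts on it as a randomized querier. Applying the induction hypothesis to each child and summing gives $\mathbb ER\le\rho^{i-1}\mathbb EQ$.

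Consider the $m$-th requested path. Its two increments at $u$ can differ only if it leaves $u$ differently from the first requested path through $u$. Such a history is a branching point of the tree formed by the first $m$ paths, so there are at most $m-1$ of them. Each changes $g$ by at most $8/(dn)\le1/n$.

Given the past, the $m$-th request therefore causes a read with probability at most $(m-1)/n$. Consequently
$$\mathbb P(\text{read})\le\mathbb P(R>\sqrt n)+\sum_{m\le\sqrt n}\mathbb P(R\ge m)\frac{m-1}{n}\le\frac{2\,\mathbb ER}{\sqrt n}.\qquad∎$$

### B.3 Completing the proof

Suppose an algorithm makes at most $\rho^{-k}/10$ queries. Answer them with two independent programs from Lemma 5, of types $b$ and $1-b$. With probability at least $9/10$, neither reads its type before the first real decision. Until such a read, the execution is independent of $b$.

The algorithm thus enters the problem of type $1$ with probability at most $0.55$. By Lemma 4, its expected reward is at most $0.65$. The same bound then holds for some fixed choice of the hidden variables. Finally, $\rho^{-k}/10=H^{\Omega(k)}$ when $\kappa_0$ is large enough. ∎

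## C Proof of Theorem 3

### C.1 An auxiliary MDP with a budget

At each state $s$, call one most likely action of $\mu$ the *default*. Every other action of positive probability has *price* $c=\lfloor\log_2(1/\mu(a|s))\rfloor\ge1$.

The auxiliary MDP carries an integer budget $b$ and a meter that starts at zero. At $s$ it offers the non-default actions in a fixed order, skipping those whose price exceeds the current budget.

- Accepting an offer subtracts its price from $b$, resets the meter and plays the action.
- Declining adds $\mu(a|s)$ to the meter. If the meter is then at least $1$, a *toll* subtracts $1$ from $b$ and resets the meter.
- If no offer is accepted, the default is played.

We call the states of this MDP *nodes*. Offers, tolls and simulator moves occupy separate nodes. Let $V(x)$ be the optimal value at node $x$.

Start with budget $\lceil2\log_2\kappa\rceil$. Consider a trajectory of a deterministic policy $\pi$ with $\Lambda\le\kappa$. Its prices total at most $\log_2\kappa$. Its tolls total at most $\sum_t(1-\mu(a_t|s_t))\le\ln\kappa$. The budget suffices to follow it, so
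$$V(\text{root})\ge V^\pi-\mathbb P^\pi(\Lambda>\kappa).\tag{5}$$

**Proposition 6.** Let $n=AH+1$. For a node $x$ of budget $b$ and $\gamma\in(0,1)$, Value$(x,\gamma)$ is within $\gamma$ of $V(x)$ with probability at least $3/4$. Its cost is $(n2^b/\gamma)^{O(1)}$.

This implies Theorem 3. Clipped medians of independent runs give estimates with mean absolute error at most $\epsilon/(2AH)$. At each real offer, estimate the values of accepting and declining, and choose the larger. Each of the at most $AH$ offers loses at most $\epsilon/(AH)$ in expectation. Now apply (5).

We prove the proposition by induction on $b$ and, for fixed $b$, on $\lceil\log_2(1/\gamma)\rceil$. For $\gamma\ge1$, Value returns $0$. The construction uses the familiar ideas of multilevel sampling (Giles, 2008) and of subtracting martingales from stopping payoffs (Rogers, 2002).

### C.2 Tasks

The *default chain* from $x$ declines all offers and ends at its first toll or terminal state. It has at most $n$ steps, and its budget is constant.

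Its offers and its toll are called *exits*, and the toll has price $1$. Taking an exit $y$ of price $c$ leads to a node $y^+$ of budget $b-c$. Put $z(y)=V(y^+)$ at exits, $z=r$ at terminal states, and $z=0$ elsewhere.

Along this chain, $V(x_t)$ is a supermartingale that dominates $z(x_t)$, and $V(x)=\max_\tau\mathbb Ez(x_\tau)$ over stopping times. An offer of price $c$ has probability greater than $2^{-c-1}$. The meter therefore ensures, for $K\ge1$, that
$$\text{the chain has at most }4K\text{ exits with }2^c\le K.\tag{6}$$

**Definition 2 (Task).** A task of length $h$ is a process $(x_t,f_t,Y_t)_{0\le t\le h}$ that can be simulated onward from any generated history, together with an adapted set of *pending* times. We require:

- The $x_t$ are nodes of the default chain, $x_0=x$, and pending times correspond to distinct exits.
- The *floor* $f_t$ satisfies $G_t:=V(x_t)-f_t\ge0$.
- $Y_0=f_0$, and $Y+G$ is a supermartingale.

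Put $B_t=(z(x_t)-f_t)^+$ at pending times and $B_t=0$ otherwise. The task's *value* is $\max_\tau\mathbb E(Y+B)_\tau$. Its *width* is at most $W$ if always $G_t\le W$ and $|Y_s-Y_t|\le W$.

The algorithm sees $f$ and $Y$, but not $G$ or $B$. Since $0\le B\le G$, every task has value at most $V(x)$. We pad short tasks by repeating the last entry as a non-pending one.

Set $K_0=256$ and $K_j=K_{j-1}^{4/3}$. Then $K_1>1600$ and $\sum_{j\ge1}1/K_j<10^{-3}$. Let $J\ge1$ be least with $K_J\ge\max\{n,2^b,1/\gamma\}$. We construct tasks $E_J,\dots,E_0$ with these properties:

> $E_j$ has length $h_j=\lfloor K_j^{84}\rfloor$ and width at most $K_j^{114}\gamma$. Its pending exits satisfy $2^c\le K_j$. Task $E_0$ has no pending times.

The task $E_J$ is the default chain with all exits pending. It has $f=Y=r$ at terminal states and $f=Y=0$ elsewhere. Its value is $V(x)$.

**Convention on estimates.** Each estimate below has a target and a tolerance. We first analyze an *ideal execution*, in which it is moved to the nearest point within tolerance of its target. Targets refer to the ideal processes, so this definition is inductive. Section C.4 compares it with the real execution.

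Data attached at time $t$ use fresh randomness. Given the history, they are independent of the future of the process being augmented. Adding them to the history therefore preserves conditional expectations, supermartingales and stopping values. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history.

### C.3 One stage of the curriculum

**Lemma 7.** From $E_j$ we can construct $E_{j-1}$ while losing at most $7\gamma/K_j$ in value.

*Proof.* Write $K=K_j$ and $h=h_j$, and set
$$\delta=\gamma/K,\quad D=2K\gamma,\quad\rho=D/\delta=2K^2,\quad L=\lceil K^{28}\rceil,\quad N=\lceil K^{500}\rceil.$$

**Step 1: Lift.** At each time, estimate $V(x_t)$ within $D/2$ by the median $\widehat V_t$ of $N$ calls to Value$(x_t,K\gamma)$. Raise the floor to at least $\widehat V_t-D/2$.

We also *resolve* each pending exit with $2^c>K_{j-1}$, or every pending exit if $j=1$. To do so, estimate $z(x_t)$ within $\delta/2$ by the median $\widehat z_t$ of $N$ calls to Value$(x_t^+,\delta/2)$. Raise the floor to at least $\widehat z_t-\delta/2$, and make the time non-pending.

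Increase $Y_t$ by the same amount as $f_t$. This leaves $Y+G$ unchanged and gives $0\le G\le D$. The sum $Y+B$ can fall only at resolved times, and by at most $\delta$. From now on $Y,G,B$ denote the lifted quantities.

**Step 2: Flatten.** Let $m_t=\mathbb E_t(Y_{t+1}-Y_t)$. Estimate it within $\delta/(2h)$ by the mean $\widehat m_t$ of $N$ simulated increments. Let $d_t$ be $\widehat m_t-\delta/(2h)$ clipped to $[-D,D]$, and put
$$R_t=Y_0+\sum_{s<t}d_s.$$

Both $m_t$ and $-D$ are at most $G_t-\mathbb E_tG_{t+1}$, which is at most $D$. Hence
$$m_t-\delta/h\le d_t\le\max\{m_t,-D\}\le G_t-\mathbb E_tG_{t+1}.$$
Thus $R+G$ is a supermartingale, and replacing $Y$ by $R$ loses at most $\delta$.

**Step 3: Thin.** Divide $[0,h]$ into at most $L^2$ consecutive blocks $[u,v]$ of length at most $L$. Within a block, put $X_t=R_t-\mathbb E_tR_v$.

For $u<t<v$, estimate $X_t$ within $\delta$ by the mean $\widehat X_t$ over $N$ simulated continuations. Give $t$ the *label*
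$$\ell_t=\max\{0,\lfloor\widehat X_t/\delta\rfloor\}\le\rho L.$$
Next simulate $\ell_t$ independent labelled continuations. *Flag* $t$ if, in at least one of them, the label $\ell_t$ does not recur before $v$. If $q_t$ is the conditional probability of no recurrence, the flag has probability $1-(1-q_t)^{\ell_t}$.

Keep the block endpoints, the pending times and the flagged times. Task $E_{j-1}$ consists of $(x_t,f_t,R_t)$ at time $0$ and at the first $h_{j-1}$ later kept times. Optional sampling preserves the supermartingale property. The width is at most $Dh\le2K^{85}\gamma\le K_{j-1}^{114}\gamma$.

It remains to bound the loss from thinning. Let $S$ be the Snell envelope of $R+B$, and let $\tau$ be the first time with $S=R+B$. Then $\tau$ is optimal and $S_{t\wedge\tau}$ is a martingale. Since $R+G$ is a supermartingale dominating $R+B$,
$$R\le S\le R+D.\tag{7}$$

*Delaying to a kept time loses at most $4\delta$.* If $\tau$ is pending or a block endpoint, put $\sigma=\tau$. Otherwise $B_\tau=0$. In this case let $\ell=\ell_\tau$, and let $\sigma$ be the first flagged time in $[\tau,v)$ with label $\ell$, or $v$ if there is none.

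Condition on the labelled history at $\tau$. For $t<v$, let $I_t$ indicate that $\tau\le t\le\sigma$ and $\ell_t=\ell$. Decomposing the event $\sigma=v$ by the last occurrence of the label gives
$$\mathbb P(\sigma=v)=\sum_t\mathbb E\big[I_t\,q_t(1-q_t)^\ell\big],\qquad \mathbb P(\sigma<v)=\sum_t\mathbb E\big[I_t\big(1-(1-q_t)^\ell\big)\big].$$
Since $1-(1-q)^\ell\ge\ell q(1-q)^\ell$, we get $\mathbb P(\sigma<v)\ge\ell/(\ell+1)$.

If $\sigma<v$, then $\ell\ge1$ and $X_\sigma\ge(\ell-1)\delta$. Also $X_v=0$. Therefore $\mathbb EX_\sigma\ge(\ell-2)\delta$, whereas $X_\tau\le(\ell+2)\delta$. Because $R-X$ is a martingale within the block and $B\ge0$, the delay loses at most $4\delta$.

*Few times are kept before $\sigma$.* Within a block,
$$X_t\le D+DL\,\mathbb P_t(\tau<v).\tag{8}$$
If $\tau<t$, this follows from $|d_s|\le D$. If $\tau\ge t$, then (7) gives
$$R_t\le S_t=\mathbb E_tS_{\tau\wedge v}\le D+\mathbb E_tR_v+DL\,\mathbb P_t(\tau<v).$$

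By (8), $\ell_t\le2\rho+\rho L\,\mathbb P_t(\tau<v)$. A flag has probability at most $\ell_tq_t$, and each label has at most one last occurrence in the block. Given the history at $u$, the expected number of flags in the block is thus at most
$$\mathbb E_u\sum_t\ell_tq_t\le\mathbb E_u\max_t\ell_t^2\le8\rho^2+8\rho^2L^2\,\mathbb P_u(\tau<v).$$
The last step uses Doob's $L^2$ inequality for the martingale $\mathbb P_t(\tau<v)$.

Only blocks with $u<\tau$ contribute to $(0,\sigma]$, and the events $\{u<\tau<v\}$ are disjoint. By (6), the expected number of kept times in $(0,\sigma]$ is at most
$$4K+L^2(1+8\rho^2)+8\rho^2L^2\le17\rho^2L^2.$$

*Cutting the task loses at most $\delta$.* Let $\nu$ be the last time included in $E_{j-1}$. Since $R+G$ is a supermartingale and $0\le B\le G\le D$, replacing $\sigma$ by $\sigma\wedge\nu$ loses at most $D\,\mathbb P(\nu<\sigma)$. By Markov's inequality this is at most $17D\rho^2L^2/h_{j-1}$. That is at most $\delta$, because $17\rho^3L^2\le544K^{62}\le\lfloor K^{63}\rfloor=h_{j-1}$.

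The four losses total $7\delta$. ∎

### C.4 Proof of Proposition 6

**The last task.** By Lemma 7, the value of $E_0$ is within $\gamma/2$ of $V(x)$. We solve $E_0$ by sparse sampling with $N_0=K_0^{400}$ children per entry.

At the last time, the estimate is $Y_{h_0}$. At an earlier time it is the maximum of $Y_t$ and the mean of $N_0$ independent estimates at time $t+1$. The output is the mean of $N_0$ independent estimates at time $0$.

Let $W=K_0^{114}\gamma$. Each of the $h_0+1$ averaging layers adds at most $2W/\sqrt{N_0}$ to the mean absolute error, for a total below $\gamma/16$. The ideal output is therefore within $\gamma$ of $V(x)$ with probability at least $7/8$. The number $C_0$ of simulated entries of $E_0$ is an absolute constant, with $\ln C_0\le K_0^{86}$.

**Counting calls.** In stage $j$:

- An entry of $E_{j-1}$ uses at most $L$ entries with flags attached.
- Each of those uses at most $1+\rho L^2$ labelled entries.
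- Each labelled entry uses at most $1+NL$ flattened entries.
- Each flattened entry uses at most $1+N$ lifted entries.
- Each lifted entry uses one entry of $E_j$ and at most $2N$ recursive calls.

One entry of $E_{j-1}$ thus uses at most $K_j^{1700}$ entries of $E_j$, estimates and recursive calls. These counts hold in both executions. Since $\prod_{i=1}^jK_i\le K_j^4$, stage $j$ uses at most $C_0K_j^{6800}$ of each in total.

**The real execution.** Every mean in stage $j$ has ratio of sample range to tolerance at most $8K_j^{199}$. Every median combines calls that succeed with probability at least $3/4$, by induction. By Hoeffding's inequality, the ideal execution moves any given estimate with conditional probability at most $\exp(-K_j^{100})$.

Run the two executions with the same randomness. They coincide unless some estimate is moved, which has probability at most
$$\sum_{j\ge1}C_0K_j^{6800}\exp(-K_j^{100})<\tfrac18.$$
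The real output is therefore accurate with probability at least $3/4$.

**The cost.** Let $C(b,\gamma)$ be the worst cost over budgets at most $b$, and let it be zero for $b<0$. An exit resolved in stage $j$ has price at least $c_j$, where $c_1=1$ and $c_j=\lceil\log_2K_{j-1}\rceil$ for $j\ge2$.

We have $K_J\le K_1(n2^b/\gamma)^{4/3}$. Hence, for an absolute constant $C_1$ and all $\gamma<1$,
$$C(b,\gamma)\le C_1\Big(\frac{n2^b}{\gamma}\Big)^{10^4}+\sum_{j=1}^JC_0K_j^{6800}\Big[\mathbf 1\{K_j\gamma<1\}\,C(b,K_j\gamma)+C\Big(b-c_j,\frac{\gamma}{2K_j}\Big)\Big].$$

Choose an absolute constant $p\ge10^4$, and then an absolute constant $q\ge10^4$, such that
$$\sum_{j\ge1}C_0K_j^{6800-p}\le\tfrac14,\qquad\sum_{j\ge1}C_0K_j^{6800}(2K_j)^p\,2^{-qc_j}\le\tfrac14.$$
The second choice is possible because $c_1=1$ and $2^{c_j}\ge K_j^{3/4}$ for $j\ge2$. The same induction now gives
$$C(b,\gamma)\le2C_1n^{10^4}2^{qb}\gamma^{-p}.$$
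This proves Proposition 6 and Theorem 3. ∎
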